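# The Limits of Locally Bounded Rounding for Correlation Clustering on $H$-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puleo and Milenkovic showed that a fractional clustering of a labeled complete graph can be rounded so that the error at every vertex grows by only a constant factor. We ask how far this extends when some pairs carry no label. For every fixed graph $H$ with at least two vertices, we find the best factor when the graph of labeled pairs has at most $n$ vertices and no induced copy of $H$. It is $\Theta(1)$, $\Theta(\log n)$, $n^{1/3}$ up to a polylogarithmic factor, or $\Theta(n)$, and it is bounded exactly when $H$ is a proper induced subgraph of the path $P_4$. For $H=P_4$ the factor is $\Theta(\log n)$, but it rises to $\Theta(\log^2 n/\log\log n)$ if clusters must have diameter below $1$, as they do in the algorithm of Puleo and Milenkovic. The lower bounds in the classification are integrality gaps for vertex-weighted minimax objectives. The upper bounds come from polynomial-time algorithms.

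## 1 Introduction

In correlation clustering [2], some pairs of objects are labeled $+$ or $-$, and we seek a partition that respects the labels. The labeled pairs form a graph $G$. An *error* is a $+$ edge that is cut or a $-$ edge that is not cut.

Puleo and Milenkovic [14] proposed counting errors separately at each vertex. They proved that when $G$ is complete, every solution of the metric relaxation can be rounded so that the error at each vertex grows by a factor of at most about $48$. For complete bipartite graphs they obtained the factor $10$ on one side. Both constants were lowered to $7$ by Charikar, Gupta, and Schwartz [5] and to $5$ by Kalhan, Makarychev, and Zhou [12]. A guarantee of this kind serves all monotone homogeneous objectives at once. For the unweighted minimax objective alone, a $3$-approximation is known on complete graphs [4].

Some hypothesis on $G$ is necessary, since a cycle forces the factor $n/2$ [5]. Less is known between these extremes. Rao, Schlöter, Davies, Ouchene, and Nazari [15] ask which incomplete graphs escape the bounds for general graphs. They obtain an $O(\log n/(1-q))$-approximation for the minimax objective when edges are deleted independently with probability $q$.

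Other related work treats local objectives on complete graphs with restricted weights [11], the classical objective on graphs with an excluded minor [9], and kernels under restrictions on the unlabeled pairs [10]. Cluster editing on cographs [13] is a different problem: there, all pairs are labeled and only the positive edges are restricted.

We determine how the best per-vertex factor grows on every class defined by one forbidden induced subgraph $H$. Write $P_4+sK_1$ for the four-vertex path together with $s$ isolated vertices.

| Forbidden graph $H$ | Best factor |
|---|---|
| a proper induced subgraph of $P_4$ | $\Theta(1)$ |
| $P_4$ | $\Theta(\log n)$ |
| any other induced subgraph of some $P_4+sK_1$ | $\Omega(n^{1/3})$ and $O(n^{1/3}\log^4 n)$ |
| any other graph | $\Theta(n)$ |

Among these classes, then, the theorem of [14] extends to complete multipartite graphs and to disjoint unions of cliques, and no further. For graphs with independence number at most $\alpha$, where $2\le\alpha\le n$, we obtain the exact order $\Theta(\alpha^{2/3}n^{1/3})$.

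The hardest case is that of the $P_4$-free graphs, or *cographs*. The complete-graph algorithms of [14, 5, 12] repeatedly cut out a ball of diameter less than $1$. We show that on cographs no choice of such clusters attains the optimal order. Our algorithm allows wide clusters, and we prove that each vertex still has few distant neighbors in its own cluster.

Our lower bounds use fractional clusterings that are averages of discrete ones, so adding valid convex constraints to the relaxation does not remove them. They are not hardness results, and we do not claim them for the unweighted minimax objective. We leave open whether the polylogarithmic factor in the third row can always be removed.

Section 2 gives the definitions and the main theorem, and Section 3 gives the lower bounds. Section 4 treats cographs, and Section 5 completes the classification. Appendix A proves the lower bound for clusters of small diameter. Appendix B contains a standard covering lemma.

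## 2 Framework and Formal Definitions

Graphs are finite and unweighted, $V$ is the vertex set of $G$, and logarithms are to base $2$ unless indicated. Given a labeling, $N(v)$ is divided into $N^+(v)$ and $N^-(v)$.

**Definition 1** ([14]). A *fractional clustering* is a pseudometric $x$ on $V$ with values in $[0,1]$. Its error at $v$ is
$$\operatorname{err}(x)_v=\sum_{w\in N^+(v)}x_{vw}+\sum_{w\in N^-(v)}(1-x_{vw}).$$
A *clustering* $\mathcal C$ is a partition of $V$, identified with its $\{0,1\}$-valued pseudometric.

Distances, lengths, balls, and diameters always refer to $x$.

**Definition 2.** A clustering $\mathcal C$ is a *$c$-rounding* of $x$ if $\operatorname{err}(\mathcal C)_v\le c\operatorname{err}(x)_v$ for all $v$. Let $\rho(G)$ be the least $c\ge1$ such that, for every labeling of $G$, every fractional clustering has a $c$-rounding. Define $\rho^\circ(G)\ge\rho(G)$ in the same way, but require all clusters to have diameter less than $1$.

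The objectives in [14] are monotone functions $f$ of the error vector with $f(cy)\le cf(y)$ for $c\ge0$. A $c$-rounding loses at most a factor $c$ in each of them. Conversely, suppose that $x$ has no $c$-rounding. For small $\varepsilon>0$, the objective $f(y)=\max_v y_v/(\operatorname{err}(x)_v+\varepsilon)$ is at most $1$ on $x$ and exceeds $c$ on every clustering. Thus $\rho(G)$ is the worst integrality gap on $G$ over all labelings and all such objectives.

**Theorem 3.** *Fix a graph $H$ with at least two vertices. Let $\rho_H(n)$ be the maximum of $\rho(G)$ over graphs with at most $n$ vertices and no induced copy of $H$.*

1. *If $H$ is a proper induced subgraph of $P_4$, then $\rho_H(n)=\Theta(1)$.*
2. *If $H=P_4$, then $\rho_H(n)=\Theta(\log n)$.*
3. *If $H$ is an induced subgraph of some $P_4+sK_1$ but not of $P_4$, then $\rho_H(n)$ is $\Omega(n^{1/3})$ and $O(n^{1/3}\log^4 n)$.*
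4. *Otherwise, $\rho_H(n)=\Theta(n)$.*

The following notation lets us ignore the labels in upper bounds. Say that $a$ is *near* $v$ if $x_{va}\le1/2$, and *far* from $v$ otherwise. For $A\subseteq V$, put
$$\operatorname{near}(v,A)=|\{a\in A: x_{va}\le 1/2\}|,\qquad \operatorname{cost}(v,A)=\sum_{a\in A}\min\{x_{va},1-x_{va}\}.$$
Write $\operatorname{cost}(v)=\operatorname{cost}(v,N(v))$. A clustering has *loss $c$* if every $v$ is separated from at most $c\operatorname{cost}(v)$ of its near neighbors.

**Observation 4.** *Suppose that $\mathcal C$ has loss $c$ and that every $v$ has at most $c'\operatorname{cost}(v)$ far neighbors in its cluster. Then $\mathcal C$ is a $(c+c'+2)$-rounding for every labeling.*

Indeed, $\operatorname{cost}(v)\le\operatorname{err}(x)_v$, and each error at $v$ not counted by the hypotheses contributes at least $1/2$ to $\operatorname{err}(x)_v$. If all clusters have diameter at most $1/2$, we may take $c'=0$.

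## 3 Lower Bounds for Incomplete Graphs

Our examples develop the cycle of [5] by replacing every second vertex with a set. A *relay* consists of disjoint nonempty sets $W_0,\dots,W_k$ and further vertices $z_1,\dots,z_k$, called *connectors*. Each $z_i$ has positive edges to all of $W_{i-1}\cup W_i$. Edges are positive unless stated otherwise.

We place $W_i$ and $z_i$ at the point $i/k$ of $[0,1]$, and let $x$ be distance on this interval. Then $x$ is the average of the clusterings obtained by cutting the interval at a uniformly random point.

**Lemma 5.** *Suppose that $\operatorname{err}(x)_{z_i}\le\eta\min\{|W_{i-1}|,|W_i|\}$ for $1\le i\le k$. In a $c$-rounding with $c<1/(2\eta)$, one cluster contains more than half of every $W_i$.*

*Proof.* The cluster of $z_i$ contains more than half of both $W_{i-1}$ and $W_i$. Hence the clusters of $z_i$ and $z_{i+1}$ meet in $W_i$, so they are equal. ∎

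**Proposition 6.** *Let $a,g$ be positive integers with $k=ag-1\ge1$. There is a graph $G$ with $ag(g^2+1)$ vertices and independence number at most $a+1$ such that $\rho(G)\ge k/4$. When $g=1$, it is a split graph.*

*Proof.* Take a relay with $|W_i|=g^2$ for all $i$. Add a vertex $z_0$ at the point $0$, with positive edges to $W_0$ and negative edges to $W_k$. Make $\bigcup_i W_i$ a clique. Divide $z_0,\dots,z_k$ into $a$ groups of $g$ consecutive vertices, and make each group a clique.

At each $z_i$, including $z_0$, the edges to the sets contribute at most $g^2/k$ to the fractional error, as do the edges within its group. Suppose there is a $c$-rounding with $c<k/4$. Lemma 5, with $\eta=2/k$, gives a cluster containing more than half of both $W_0$ and $W_k$. Whether or not $z_0$ lies in that cluster, it has more than $g^2/2$ errors, a contradiction. ∎

**Proposition 7.** *For every $k\ge1$, there is a cograph $G$ with at most $(k+2)2^k$ vertices and $\rho(G)\ge k/8$.*

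*Proof.* Let $|W_i|=2^i$ for $i<k$ and $|W_k|=k2^k$. Make $\bigcup_iW_i$ a clique, and join $z_i$ to $W_0\cup\dots\cup W_i$. The connectors are independent and have nested neighborhoods, so $G$ is a threshold graph and has no induced $P_4$. Write $W_0=\{v\}$, and label the edges from $v$ to $W_k$ negative. Then
$$\operatorname{err}(x)_{z_i}=\sum_{j<i}2^j\,\frac{i-j}{k}\le\frac4k|W_{i-1}|,\qquad \operatorname{err}(x)_v\le 2^k+k\le2^{k+1}.$$
By Lemma 5, a $c$-rounding with $c<k/8$ puts $v$ with more than half of $W_k$. Thus $v$ has more than $k2^{k-1}$ errors, a contradiction. ∎

## 4 A Rounding Algorithm for Cographs

Let $G$ be a cograph with at least two and at most $n$ vertices. It has a *cotree*, computable in polynomial time [8]. This is a rooted binary tree with leaf set $V$ in which each internal node is a *join* or a *union*. Two vertices are adjacent exactly when their lowest common ancestor is a join.

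By a *module* we mean the set of leaves below a non-root node. A vertex outside a module is adjacent to all of it or to none of it. A *side* is a module or the complement of a module. For a side $Y$, let $\partial Y$ be the set of vertices of $Y$ having a neighbor outside $Y$. We use two immediate facts.

* Every side with at least two vertices is a disjoint union of two sides. Two sides that avoid a common vertex are nested or disjoint.
* If $v\notin Y$ has a neighbor in the side $Y$, then $N(v)\cap Y=\partial Y$.

Put $L=1+\lfloor\log n\rfloor$ and $L'=1+\lfloor\log_L n\rfloor$, and fix $0<\delta\le10^{-5}/L$. Say that $v$ is *tight* for $A$ if
$$\operatorname{cost}(v,A)<\delta\operatorname{near}(v,A).$$
This adapts the average-distance test of [6, 14]. We apply it to every side that separates the ends of an edge.

> **Algorithm 1.**
> 1. For each vertex $v$ and neighbor $w$, let $v$ *select* $w$ if $v$ is tight for $\partial Y$ for every side $Y$ with $w\in Y$ and $v\notin Y$.
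> 2. *Keep* an edge if one of its ends selects the other.
> 3. Output the components of the graph of kept edges.

Taking $Y=\{w\}$ shows that kept edges have length less than $\delta$. Taking $Y=V-\{v\}$ shows that a selecting vertex $v$ is tight for $N(v)$. For each kept edge, fix an end that selects the other, and call it the *selector* of that edge.

**Theorem 8.** *The output of Algorithm 1 has loss $1/\delta$ and is a $(1/\delta+42)$-rounding for every labeling. If moreover $\delta\le10^{-5}/(LL')$, then every cluster has diameter at most $2000LL'\delta$.*

In particular, $\rho(G)=O(\log n)$. The main task is to bound the number of far neighbors inside a cluster. We begin with some consequences of tightness.

**Lemma 9.** *Let $u$ be tight for $A$, and let $x_{uv}\le1/4$.*

1. *More than $\operatorname{near}(u,A)/2$ vertices of $A$ lie within $2\delta$ of $u$, and $\operatorname{cost}(v,A)\ge(x_{uv}-2\delta)\operatorname{near}(u,A)/2$.*
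2. *$\operatorname{near}(v,A)\le2\operatorname{near}(u,A)$.*
3. *If $v$ is tight for some $A'\supseteq A$, then $x_{uv}\le2\delta\bigl(1+\operatorname{near}(v,A')/\operatorname{near}(u,A)\bigr)$. If $A'=A$, then $x_{uv}\le4\delta$.*

*Proof.* The first assertion of (1) is Markov's inequality. The vertices it provides have distance between $x_{uv}-2\delta$ and $1/2$ from $v$, which gives the second.

A vertex of $A$ that is near $v$ but far from $u$ contributes at least $1/4$ to $\operatorname{cost}(u,A)$. There are fewer than $4\delta\operatorname{near}(u,A)$ of these, which gives (2).

For (3), combine (1) with $\operatorname{cost}(v,A)<\delta\operatorname{near}(v,A')$. When $A'=A$, exchange $u$ and $v$ if necessary to make the ratio at most $1$. ∎

**Lemma 10.** *Partition $V$ into three sides. Among the vertices that select a vertex outside their own part, no three have all pairwise distances in $(8\delta,1/4]$.*

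*Proof.* Suppose that three do. Two vertices selecting out of the same part $Y$ are both tight for $\partial(V-Y)$. Two selecting into $Y$ are both tight for $\partial Y$. Lemma 9(3) excludes both situations. We may therefore number the parts modulo $3$ so that $u_i\in Y_i$ selects a vertex of $Y_{i+1}$.

Since $u_{i-1}$ has a neighbor in $Y_i$ and $u_i\in\partial Y_i$, these two vertices are adjacent. Thus $u_i$ has neighbors in both other parts, and it is tight for $\partial(V-Y_i)=\partial Y_{i+1}\cup\partial Y_{i+2}$.

Put $n_i=\operatorname{near}(u_i,\partial Y_{i+1})$. As $u_{i+1}$ is tight for $\partial Y_{i+2}$, parts (1) and (2) of Lemma 9 give
$$3\delta n_{i+1}\le\operatorname{cost}(u_i,\partial Y_{i+1}\cup\partial Y_{i+2})<\delta(n_i+2n_{i+1}).$$
Hence $n_1>n_2>n_3>n_1$, a contradiction. ∎

**Lemma 11.** *Let $M,M'$ be disjoint modules that are completely adjacent to each other. There are no selecting vertices $u_1,u_2\in M$ and $u_3,u_4\in M'$ with all pairwise distances in $[6\delta,1/4]$.*

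*Proof.* Suppose there are. By symmetry, assume that $n_i=\operatorname{near}(u_i,N(u_i))$ is largest for $i=1$. More than $n_1/2$ neighbors of $u_1$ lie within $2\delta$ of it. Those outside $M$ are adjacent to $u_2$, and those inside $M$ are adjacent to $u_3$. So for some $j\in\{2,3\}$ we have $\operatorname{cost}(u_j)>4\delta\cdot n_1/4\ge\delta n_j$, contrary to tightness. ∎

For distinct vertices $a,b$, let $\Pi(a,b)$ be the set of vertices that are tight for $\partial Y$ for some side $Y$ containing exactly one of $a,b$.

**Lemma 12.** *Let $R\ge2$, $t=1+\lfloor\log_R n\rfloor$, and $4R\delta\le\sigma\le1/(100t)$. If consecutive terms of a sequence in $\Pi(a,b)$ are within $\sigma$ of each other, then every term is within $8t\sigma$ of the first.*

*Proof.* Each relevant side is $M$ or $V-M$ for a module $M$ containing $a$ or $b$. We have $\partial M\in\{\emptyset,M\}$, and $M\subseteq M'$ implies $\partial(V-M')\subseteq\partial(V-M)$. Hence the relevant sets $\partial Y$ are covered by four chains under inclusion.

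Suppose the conclusion fails. For $0\le i\le4t$, take the earliest term at distance at least $2i\sigma$ from the first. Its distance is less than $(2i+1)\sigma$, so these $4t+1$ terms have pairwise distances in $(\sigma,1/4]$.

Some $t+1$ of them are tight for members of the same chain. By Lemma 9(3), the corresponding values of $\operatorname{near}$ differ pairwise by factors greater than $R$. These values lie in $[1,n]$, whereas $R^t>n$. ∎

Put $\ell=100L\delta\le1/1000$. With $R=2$, Lemma 12 gives:

$(*)$ *A sequence in $\Pi(a,b)$ with steps of length at most $12\delta$ stays within $\ell-2\delta$ of its first term.*

A *traversal* of a side $Y$ is a path of kept edges inside $Y$, possibly a single vertex, each of whose ends has a kept edge leaving $Y$.

**Lemma 13.** *The ends of every traversal are within $\ell$ of each other.*

*Proof.* We use induction on the size of the side $Y$. We first prove the following claim.

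*If a side $Y'\subseteq Y$ has a traversal with ends $s,t$ and $x_{st}>10\delta$, then some side properly contained in $Y'$ has a traversal with ends $s',t'$ such that $x_{ss'},x_{tt'}\le10\delta$.*

Split $Y'$ into two sides, and split the path into maximal pieces lying in one of them. Each piece is a traversal, and its ends are within $\ell$ by induction. List in order the edge leaving $Y'$ at $s$, the edges between pieces, and the edge leaving $Y'$ at $t$. Let $u_0,\dots,u_m$ be their selectors. Consecutive selectors are within $\ell+2\delta$, and $x_{u_0u_m}>8\delta$.

Let $j$ be least with $x_{u_0u_j}>8\delta$. Every later selector is within $8\delta$ of $u_0$ or $u_j$. Indeed, the first exception would be within $2\ell+20\delta\le1/4$ of both, contrary to Lemma 10. In particular, $x_{u_ju_m}\le8\delta$. Since also $x_{u_0u_{j-1}}\le8\delta$, the piece between the edges of $u_{j-1}$ and $u_j$ proves the claim.

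Now start with a traversal of $Y$ and apply the claim repeatedly. We obtain sides $Y=Y_0\supsetneq\dots\supsetneq Y_q$ and traversals with ends $s_i,t_i$, such that all steps of
$$s_0,\dots,s_q,t_q,\dots,t_0$$
have length at most $10\delta$. Choose $a\in Y_q$ and $b\notin Y$. Replace each $s_i$ and $t_i$ by the selector of its edge leaving $Y_i$. This moves each term by at most $\delta$ and gives a sequence in $\Pi(a,b)$. By $(*)$, we have $x_{s_0t_0}\le\ell$. ∎

Let $v,w$ be distinct vertices of one cluster. Delete the edges of the cotree path from $v$ to $w$. This partitions $V$ into nonempty *classes*
$$Z_0=\{v\},\ Z_1,\ \dots,\ Z_q=\{w\},$$
listed in order along the path. Each class is a side, as is each union $Z_i\cup\dots\cup Z_q$ with $i\ge1$.

Take a path of kept edges from $v$ to $w$. Let $u_0,\dots,u_m$ be the selectors of those of its edges that join different classes. We call this a *selector sequence* from $v$ to $w$. It lies in $\Pi(v,w)$, starts within $\delta$ of $v$, and ends within $\delta$ of $w$. Each step corresponds to a traversal of a class, so by Lemma 13 it has length at most $2\ell$.

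Call a side $Y$ a *witness* for a vertex $v\notin Y$ if $v$ has a neighbor in $Y$ and there is a vertex $u\notin Y$ in the cluster of $v$ that selects a vertex of $Y$ and satisfies $1/8\le x_{uv}\le1/4$.

**Lemma 14.** *Every far neighbor $w$ of $v$ in the cluster of $v$ belongs to a witness for $v$.*

*Proof.* Suppose not, and take a selector sequence from $v$ to $w$. Every term at distance in $[1/8,1/4]$ from $v$ must select into an *earlier* class. Otherwise some $Z_i\cup\dots\cup Z_q$ would be a witness.

Let $o$ be the first term at distance at least $3/16$ from $v$. Then $x_{vo}\le3/16+2\ell$, and the last term is more than $0.3$ from $o$. For $h=1,2,3$, go to the first term after $o$ at distance at least $10h\ell$ from $o$. From there, continue to the first step longer than $12\delta$. By $(*)$, this step exists, and both of its terms have distance from $o$ in
$$[(10h-3)\ell,\ (10h+5)\ell].$$
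All six terms therefore have distance in $[1/8,1/4]$ from $v$. Terms belonging to different values of $h$ are between $2\ell$ and $70\ell$ apart.

Consider one of these steps and the class $Z$ that it traverses. By Lemma 9(3), its two terms cannot both select into $Z$ or both select out of $Z$. So one selects from $Z$ into an earlier class, and the other selects into $Z$ from a later class. Applying Lemma 9(3) to the three outward selectors also shows that the three classes are distinct.

At most one of them is attached to the cotree path at the lowest common ancestor of $v$ and $w$. Two others, say $M$ and $M'$, are modules hanging from the path. The sibling of $M$ is either the union of all earlier classes or the union of all later classes. Since $M$ has neighbors in both, its parent is a join. The same holds for $M'$. The lowest common ancestor of $M$ and $M'$ is one of these parents or the lowest common ancestor of $v$ and $w$, which is also a join. Hence $M$ and $M'$ are completely adjacent.

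The traversal of $M$ has ends more than $10\delta$ apart. Take the selector of its first edge, and the selector of its first edge reaching distance at least $8\delta$ from its start. These two vertices of $M$ are at least $6\delta$ apart and lie within $9\delta$ of the start. Choose two vertices of $M'$ in the same way. Distances between the two pairs lie in $[2\ell-20\delta,\,70\ell+20\delta]\subseteq[6\delta,1/4]$, contrary to Lemma 11. ∎

*Proof of Theorem 8.* We bound the loss, the far neighbors, and the diameter in turn.

**Loss.** Each neighbor not selected by $v$ lies in a side $Y$ avoiding $v$ such that $v$ is not tight for $\partial Y=N(v)\cap Y$. The maximal such sides are disjoint, and each satisfies $\operatorname{near}(v,\partial Y)\le\operatorname{cost}(v,\partial Y)/\delta$. Summing gives loss $1/\delta$.

**Far neighbors.** Fix a cluster $K$. We show by induction on $|Y|$ that
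$$|\partial Y\cap K|\le2\operatorname{near}(u,\partial Y)\quad\text{whenever }u\in K-Y\text{ selects a vertex of the side }Y.\tag{1}$$
If (1) holds for a side $Y'$ that is a witness for $v\in K$, then Lemma 9(1) and $1/8-2\delta\ge1/10$ give
$$|\partial Y'\cap K|\le40\operatorname{cost}(v,\partial Y').\tag{2}$$

Let $u$ and $Y$ be as in (1), and let $w\in\partial Y\cap K$ be far from $u$. By Lemma 14, $w$ lies in a witness $Y'$ for $u$. Both sides contain $w$ and avoid $u$, so they are nested. If $Y\subseteq Y'$, then $u$ is tight for $\partial Y'$. So is the vertex that makes $Y'$ a witness, and this contradicts Lemma 9(3). Thus $Y'\subsetneq Y$.

The maximal witnesses for $u$ properly contained in $Y$ are disjoint, and they satisfy (2) by induction. The number of vertices of $\partial Y\cap K$ far from $u$ is therefore at most
$$40\operatorname{cost}(u,\partial Y)<40\delta\operatorname{near}(u,\partial Y)\le\operatorname{near}(u,\partial Y).$$
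This proves (1).

For any $v\in K$, sum (2) over the maximal witnesses for $v$. By Lemma 14, $v$ has at most $40\operatorname{cost}(v)$ far neighbors in $K$. Observation 4 gives the factor $1/\delta+42$.

**Diameter.** Suppose that $\delta\le10^{-5}/(LL')$. Apply Lemma 12, with $R=L$ and $\sigma=2\ell$, to a selector sequence from $v$ to $w$. We obtain $x_{vw}\le16L'\ell+2\delta\le2000LL'\delta$. ∎

## 5 Rounding Algorithms for the Remaining Classes

For the other classes we use a simpler rule, with a new parameter $\delta>0$. Discarding edges between two poorly supported vertices and then taking components is an idea that also appears in [7].

> **Algorithm 2.**
> 1. Let $S(v)=\{w\in N(v):x_{vw}\le\delta\}$. Call $v$ *active* if $\operatorname{cost}(v)<\delta|S(v)|$.
> 2. Keep the edges from each active vertex $v$ to $S(v)$.
> 3. Output the components of the graph of kept edges.

The output has loss $2/\delta$. Indeed, at most $\operatorname{cost}(v)/\delta$ near neighbors of $v$ lie outside $S(v)$, and $|S(v)|\le\operatorname{cost}(v)/\delta$ unless $v$ is active.

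**Lemma 15.** *Let $t$ be a positive integer and $\delta=1/(60t)$. If Algorithm 2 outputs a cluster of diameter greater than $1/2$, then there are active vertices $u_1,\dots,u_t$ with $3|i-j|\delta\le x_{u_iu_j}\le1/4$ for all $i,j$. In particular, the sets $S(u_i)$ are disjoint.*

*Proof.* Take a path of kept edges with ends more than $1/2$ apart. Each edge has an active end, so consecutive active vertices are within $2\delta$. Let $u_i$ be the first active vertex at distance at least $5i\delta$ from the start. That distance is at most $(5i+2)\delta$, and the triangle inequality gives both bounds. ∎

Let $\tau(G)$ be the greatest length of a sequence of vertices in which each term has a neighbor adjacent to no earlier term. This is the Grundy total domination number [3].

**Proposition 16.** *If $G$ has an edge, then $\rho^\circ(G)\le240\tau(G)+2$.*

*Proof.* Put $\tau=\tau(G)$ and $t=2\tau$. By Observation 4, it suffices to rule out the vertices of Lemma 15. Renumber them by nondecreasing $|S(u_i)|$, and give each element of $S(u_j)$ weight $1/|S(u_j)|$.

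A neighbor of $u_i$ in another set $S(u_j)$ contributes at least $2\delta$ to $\operatorname{cost}(u_i)$. There are fewer than $|S(u_i)|/2$ such neighbors, so those in later sets have total weight less than $1/2$. Summing over $i$, fewer than $\tau$ of the sets $S(u_j)$ are covered by the neighborhoods of earlier terms. The other terms form a sequence of length greater than $\tau$, a contradiction. ∎

**Theorem 17.** *For $2\le\alpha\le n$, the maximum of $\rho(G)$ over graphs with at most $n$ vertices and independence number at most $\alpha$ is $\Theta(\alpha^{2/3}n^{1/3})$.*

*Proof.* For the lower bound, use Proposition 6 with $a=\lfloor\alpha/2\rfloor$ and $g=\lfloor(n/(2a))^{1/3}\rfloor$. If $ag=1$, the bound $\rho\ge1$ suffices.

For the upper bound, let $t=\lfloor(6\alpha^2n)^{1/3}\rfloor+1$, and suppose the vertices of Lemma 15 exist. Let $d_i$ be the degree of $u_i$ in the graph they induce. The sum of $|i-j|$ over its neighbors $u_j$ is at least $d_i^2/4$. Hence $|S(u_i)|>\operatorname{cost}(u_i)/\delta\ge3d_i^2/4$, which implies $|S(u_i)|\ge(d_i+1)^2/6$.

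By Turán's theorem, the average of $d_i+1$ is at least $t/\alpha$. Convexity now gives $n\ge\sum_i|S(u_i)|\ge t^3/(6\alpha^2)>n$, a contradiction. Thus $\rho(G)\le120t+2$. ∎

**Theorem 18.** *Let $s\ge1$. If $G$ has $n\ge2$ vertices and no induced $P_4+sK_1$, then $\rho(G)=O(s^2n^{1/3}\log^4n)$.*

*Proof.* With $L,L'$ as in Section 4, put
$$r=\frac1{8L},\qquad \theta=rn^{1/3},\qquad \varepsilon=\frac{r}{400s^2n^{1/3}}.$$
First suppose that $V$ has diameter at most $1/2$. We construct a clustering with loss $O(LL'/\varepsilon)$ whose clusters have diameter at most $r/2$.

Greedily choose an independent set $I$ among the vertices with $\operatorname{cost}(v)\le\theta$, stopping if its size reaches $s$. Its closed neighborhood $N[I]$ is covered by at most $s$ balls of radius $r/(16s)$ and at most $16s^2\theta/r$ further vertices. Let $X=V-N[I]$.

**Case 1:** *$|I|=s$.* Then $G[X]$ is a cograph. By Theorem 8, it has a clustering with loss $2000LL'/\varepsilon$ and diameters at most $\varepsilon$. Keep every edge of $G$ of length at most $\varepsilon$ that does not join two different clusters of $X$, and take components. A component avoiding $N[I]$ has diameter at most $\varepsilon$. In any other component, every vertex is within $2\varepsilon$ of $N[I]$.

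**Case 2:** *$|I|<s$.* Run Algorithm 2 with $\delta=\varepsilon$. Every $v\in X$ has $\operatorname{cost}(v)>\theta$, so $|S(v)|>\theta/\varepsilon$ if $v$ is active. A maximal set $J$ of active vertices of $X$ with pairwise distances greater than $2\varepsilon$ therefore has size at most $n\varepsilon/\theta\le n^{1/3}$. Every vertex in a component with an edge is within $3\varepsilon$ of $N[I]\cup J$.

In both cases, each component of diameter greater than $\varepsilon$ is covered by at most $s$ balls of radius $r/(16s)+3\varepsilon$ and at most $17s^2n^{1/3}$ balls of radius $3\varepsilon$. If a path with steps at most $\varepsilon$ is covered by balls of radii $r_i$, then its ends are within $\sum_i(2r_i+\varepsilon)$. To see this, repeatedly skip to the last vertex of the path in the current ball. Each component thus has diameter at most
$$r/8+7\varepsilon\cdot18s^2n^{1/3}<r/2.$$

For general $x$, use the cover in Lemma 20 of Appendix B, and apply this construction to the subgraph induced by each of its sets. Keep an edge if it has length at most $r/2$ and none of these clusterings separates its ends. The components form a clustering with loss $2/r+O(L^2L'/\varepsilon)=O(s^2n^{1/3}\log^4n)$.

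Suppose that a path of kept edges from $v$ reaches distance greater than $r/2$. Up to the first such vertex, it lies in the ball of radius $r$ about $v$, and hence in one set of the cover. It then lies in one cluster of that set, which is impossible. So all components have diameter at most $r$, and Observation 4 applies. ∎

*Proof of Theorem 3.* (1) Here $H$ is an induced subgraph of $P_3$ or of its complement. So $G$ is a disjoint union of cliques or a complete multipartite graph. Components of $G$ can be rounded separately. In a complete multipartite graph, any two different neighborhoods cover all vertices, so $\tau\le2$. Apply Proposition 16.

(2) Combine Proposition 7 and Theorem 8.

(3) Here $H$ consists of a path on at most four vertices and some isolated vertices. As it is not an induced subgraph of $P_4$, it has three independent vertices. Theorem 17 with $\alpha=2$ gives the lower bound, and Theorem 18 gives the upper bound.

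(4) If $H$ is not a disjoint union of paths, then all long cycles are $H$-free. They give $\Omega(n)$, by [5] or by the proof of Proposition 6 with $g=1$ and no edges between the sets $W_i$. Otherwise, $H$ has two components with edges or a component with at least five vertices. It then contains two disjoint edges as an induced subgraph, which no split graph does. Apply Proposition 6 with $g=1$.

For the upper bound, take the components of the positive edges of length at most $1/n$. They have diameter at most $1-1/n$, so every error contributes at least $1/n$ to the fractional error at both ends. Thus $\rho(G)\le n$. ∎

## Appendix A. Cographs and the Failure of Small-Diameter Rounding

In Proposition 7 the sets grow at every step, which limits the relay to logarithmic length. We now let their sizes rise and fall many times.

**Theorem 19.** *The maximum of $\rho^\circ(G)$ over cographs with at most $n$ vertices is $\Theta(\log^2n/\log\log n)$.*

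*Proof.* The upper bound is Theorem 8 with $\delta=10^{-5}/(LL')$.

For the lower bound, let $m$ be large, and put $q=\lceil6\log m\rceil$ and $b_j=q(3m-j)$. The relay $W_0,\dots,W_k$ consists of $m$ consecutive *turns*. In turn $j$, the sizes repeatedly halve from $2^{b_{j-1}}$ to $2^{qj}$, and then repeatedly double to $2^{b_j}$. Let $B_j$ be the smallest set of the turn. The sets before it form the *left arm*, and those after it form the *right arm*. Each turn has between $2qm$ and $6qm$ sets. Hence $k=\Theta(qm^2)$, and $2^q\ge k^2$ for large $m$.

Arrange the sets and connectors as the nodes of a tree rooted at $B_1$. Each arm hangs as a path, with sizes increasing downward.

* Hang the left arm of turn $j$ from $B_j$.
* For $j<m$, make the connector between turns $j$ and $j+1$ a child of $B_j$. From this connector hang both $B_{j+1}$ and the right arm of turn $j$.
* Hang the right arm of turn $m$ from $B_m$.
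* Make every other connector a leaf below the larger of its two sets.

Join two vertices if their nodes are equal or one is an ancestor of the other. Each connector is then adjacent to both of its sets. Every connected induced subgraph has a vertex adjacent to all its other vertices, so the graph has no induced $P_4$.

Fix $z_i$, and put $s=\min\{|W_{i-1}|,|W_i|\}\ge k^2$. We use $\sum_{t\ge0}(t+1)2^{-t}=4$.

**Case 1:** *$z_i$ is a leaf in turn $j$.* Its ancestors that are sets of this turn have sizes $2s\cdot2^{-t}$ for $t=0,1,\dots$, at distances at most $(t+1)/k$. They contribute at most $8s/k$ to its fractional error. The other adjacent sets are $B_1,\dots,B_{j-1}$, each of size at most $s/2^q$.

**Case 2:** *$z_i$ joins turns $j$ and $j+1$.* Here $s=2^{b_j}$. The right arm of turn $j$ and the left arm of turn $j+1$ each contribute at most $4s/k$. Every other adjacent set has size at most $2^{b_{j+1}}=s/2^q$.

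In either case, the remaining sets contribute at most $ks/2^q\le s/k$, and the other connectors contribute at most $k\le s/k$. So Lemma 5 applies with $\eta=10/k$. Every $c$-rounding with $c<k/20$ has a cluster meeting both $W_0$ and $W_k$, and this cluster has diameter $1$.

The graph has $2^{O(m\log m)}$ vertices. We may therefore take $m=\Theta(\log n/\log\log n)$, which gives $k=\Omega(\log^2n/\log\log n)$. ∎

## Appendix B. Technical Details

The following is a form of the sparse covers of Awerbuch and Peleg [1].

**Lemma 20.** *Let $|V|\le n$, $L=1+\lfloor\log n\rfloor$, and $r=1/(8L)$. One can find in polynomial time a family of sets of diameter at most $1/2$ such that every vertex lies in at most $L$ sets and every ball of radius $r$ lies in some set.*

*Proof.* Write $B(v,d)$ for the closed ball of radius $d$ about $v$. We work in phases. At the start of a phase, let $W$ be the set of vertices not yet served. While $W\ne\emptyset$, pick $v\in W$ and the least $j\ge0$ with
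$$|W\cap B(v,2(j+1)r)|\le2\,|W\cap B(v,2jr)|.$$
Since $2^L>n$, we have $j<L$. Serve the vertices of $W\cap B(v,2jr)$ by outputting the union of their balls of radius $r$. Then remove $B(v,2(j+1)r)$ from $W$.

Each output set has diameter at most $2(2j+1)r<1/2$. Within a phase, vertices served at different times are more than $2r$ apart, so the output sets are disjoint. Each phase serves at least half of the unserved vertices, so there are at most $L$ phases. ∎
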